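# How Many Component Codes Does a Generalized LDPC Ensemble Need Under Peeling Decoding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unstructured generalized low-density parity-check (GLDPC) ensembles over the erasure channel, with variable degrees between 2 and a fixed constant. The decoder peels a check node once maximum-likelihood decoding of its component code determines all of its erased symbols. We ask how small the relative gap to capacity can be if at most $m$ different component codes are used.

Let the codes have a common length $K$, and let the erasure probability $\epsilon\ge 1/K$ be bounded away from one. We show that binary codes achieve a gap of order
$$\frac1{\epsilon K}+\frac1m\exp\left(-\frac{\pi^2m^2}{2K\arcsin^2\sqrt\epsilon}\right).$$
We prove a converse, for linear codes over any field, that matches this expression up to a constant factor and an arbitrarily small relative change in the exponent. Consequently, as $\epsilon K\to\infty$, the best order $1/(\epsilon K)$ is reached with $(1+o(1))\pi^{-1}\arcsin(\sqrt\epsilon)\sqrt{K\ln(\epsilon K)}$ codes and not with fewer. With $K$ optimized, the best gap with $m$ codes is $\Theta(\ln m/m^2)$.

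We then allow different lengths. Binary codes still leave a gap $\Omega(1/m^2)$. In contrast, for variable degree two and fixed $\epsilon$, Reed–Solomon codes over a large enough field achieve $e^{-\Omega(\sqrt m)}$.

## I. Introduction

A GLDPC code [1] is defined on a sparse bipartite graph in which each check node imposes a short block code, called its component code. LDPC codes are the case in which every component code is a single parity check (SPC). Stronger component codes, such as Hamming codes [2] or random linear codes [3], give the designer a way to shape iterative decoding without changing the graph.

Liu, Olmos and Koch [4] explored this freedom over the binary erasure channel (BEC). They fix a base degree distribution (DD) and replace the SPC by one stronger code at a fraction of the check nodes. Their decoder, peeling with maximum-likelihood decoding at the check nodes (ML-PD), depends on a component code only through the fraction of decodable erasure patterns of each weight. In their examples the gap to capacity can be reduced but not closed, and the strongest component codes do not give the best results.

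Those ensembles contain two kinds of check nodes. In this paper we ask what can be gained from more kinds, and how many are needed to reach a given gap. The number is a natural cost, since each component code needs its own local decoder or table of decodable patterns.

Mixtures of component codes have been studied for product-like codes. Alipour *et al.* [5] showed that irregular product codes with maximum distance separable (MDS) components approach rate $1-\epsilon$. Häger *et al.* [6, Sec. VII] bounded the threshold of high-rate half-product codes by an area argument. They also showed that using the erasure-correcting capabilities $1,\dots,m$ in equal proportions comes close to their bound. In our notation, this mixture has a relative gap of order $1/m$. We know of no earlier construction of this kind with faster decay in $m$, and of no converse in terms of the number of distinct codes.

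We show that $1/m$ is far from optimal. For unstructured ensembles under ML-PD, with bounded variable degrees, a common component length and $\epsilon$ bounded away from one, the optimal order is $\ln m/m^2$. The reason is that the number of erasures at a check node fluctuates, and this smooths the steps between neighboring redundancies. If the redundancies are equally spaced in $\arcsin\sqrt{r/K}$, the remaining ripple is exponentially small. Our converse shows that no choice of codes and proportions improves its exponent. We also show that unequal lengths save at most the factor $\ln m$ for binary codes, but can save far more over large fields.

The closest mathematical precedent is the approximation of Gaussian mixtures. Ma, Wu and Yang [7], building on Zhang [8], determined up to constant factors how many atoms are needed for mixing distributions on an interval. For a long interval, the answer is its length times the square root of the logarithm of the inverse accuracy, and our count has the same form. The coding problem has a binomial kernel, a one-sided constraint and no nontrivial binary MDS codes, and we also determine the leading constant. We therefore give direct proofs. They use several classical ideas:

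- the arcsine transformation of a binomial variable [9];
- the Fourier analysis of quantization bias [10];
- bandlimited test functions of the kind used in [11];
- geometric refinement toward a corner, as in [12].

Section II defines the ensembles and expresses the gap as an area. Section III gives the main theorem and its consequences, and Section IV treats unequal lengths. Section V concludes. The theorems are proved in the appendices.

## II. GLDPC Ensembles with Several Component Codes

### A. Degree distribution and design rate

The variable nodes have edge-perspective DD $\lambda(y)=\sum_{i=2}^J\lambda_iy^{i-1}$ and average degree $\bar J=1/\int_0^1\lambda$. There are at most $m$ component codes, all linear over one finite field. The $i$-th has length $K_i\ge2$ and redundancy $r_i$, and a fraction $\nu_i>0$ of the edges is attached to check nodes that use it.

Variable sockets are matched to component-code positions uniformly at random. This is the meaning of *unstructured*. The design rate $R$ satisfies
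$$1-R=\bar J\sum_i\nu_i\frac{r_i}{K_i}.\tag{1}$$
The regular ensembles of [4] have $\lambda(y)=y^{J-1}$, $m=2$, $K_1=K_2=K$ and $r_1=1$.

Each symbol is erased independently with probability $\epsilon$. We fix $J\ge 2$ and $\epsilon_0<1$ and assume $0<\epsilon\le\epsilon_0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $J$ and $\epsilon_0$ and may change from line to line. The same applies to constants implied by $\Theta$.

### B. The ML-PD threshold

An erasure pattern of a component code is *decodable* if the corresponding columns of its parity-check matrix are linearly independent. Let $p_{i,w}$ be the fraction of decodable patterns of weight $w$ in the $i$-th code. It is nonincreasing in $w$ and vanishes for $w>r_i$. ML-PD repeatedly removes a check node whose unknown neighbors form a decodable pattern, together with those neighbors.

ML-PD has the same output as the following message-passing decoder. Variable nodes use the usual erasure rule. A check node sends a known value along an edge if that edge, together with the other edges carrying erasures, forms a decodable pattern. The equivalence follows by induction on the decoding steps, because subsets of decodable patterns are decodable and ML-PD removes each check node only once.

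Density evolution [13] therefore reads $x_0=\epsilon$, $x_{\ell+1}=\epsilon\lambda(f(x_\ell))$, where
$$f=\sum_i\nu_if_i,\qquad f_i(x)=1-\mathbb E\,p_{i,W_i+1},\qquad W_i\sim\mathrm{Bin}(K_i-1,x).$$
The threshold is the supremum of the erasure probabilities for which $x_\ell\to0$. Since $f$ is continuous and nondecreasing, the threshold is at least $\epsilon$ if and only if
$$f(x)\le\Psi(x)\triangleq\lambda^{-1}(\min\{1,x/\epsilon\}),\qquad 0\le x\le1.\tag{2}$$
The function $\Psi$ is concave and nondecreasing. On $(0,\epsilon)$ it satisfies
$$\frac x\epsilon\le\Psi(x)\le\Big(\frac x\epsilon\Big)^{1/(J-1)},\qquad \Psi'(x)\ge\frac1{J\epsilon}.\tag{3}$$

### C. The gap to capacity

For an ensemble with threshold at least $\epsilon$, define the *relative gap*
$$\delta=\frac{1-R-\epsilon}{\epsilon}.$$
Let $f_0(x)=\sum_i\nu_i\,\mathbb P(W_i\ge r_i)$. This is the function $f$ that MDS codes of the same lengths and redundancies would give. The next lemma is a version of the usual area identity [14], [6].

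**Lemma 1.** *If the threshold is at least $\epsilon$, then every $r_i\ge1$, we have $f_0\le f\le\Psi$, and*
$$\Gamma\triangleq\int_0^1(\Psi-f_0)\,dx=\frac{\epsilon\delta}{\bar J}.\tag{4}$$

*Proof:* The inequality $f_0\le f$ holds because $p_{i,w}=0$ for $w>r_i$. By (2), $f_0(0)=0$, which forces $r_i\ge1$. Each probability $\mathbb P(W_i=w)$ integrates to $1/K_i$, so $\int(1-f_0)=\sum_i\nu_ir_i/K_i$. Also $\int(1-\Psi)=\epsilon\int\lambda=\epsilon/\bar J$. Now use (1). ∎

## III. The Best Gap for a Fixed Base DD

In this section all component codes have length $K$. Put
$$\mu=\epsilon K,\qquad\theta=\arcsin\sqrt\epsilon,\qquad B=\frac{\pi^2m^2}{2\theta^2K}.$$
Thus $\mu$ is the mean number of erasures at a check node. Note that $\mu\le\theta^2K\le\pi^2\mu/4$.

**Theorem 2.** *Let $\lambda$ have degrees in $\{2,\dots,J\}$, and let $0<\epsilon\le\epsilon_0$, $K\ge1/\epsilon$ and $m\ge1$.*

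*(i) There is an ensemble with at most $m$ binary component codes of length $K$, ML-PD threshold at least $\epsilon$, and*
$$\delta\le C\left(\frac1\mu+\frac{e^{-B}}m\right).$$
*Its component codes are nested subcodes of the SPC code.*

*(ii) Let $\eta>0$. Every ensemble with at most $m$ linear component codes of length $K$, over any finite field, and ML-PD threshold at least $\epsilon$ satisfies*
$$\delta\ge c_\eta\left(\frac1\mu+\frac{e^{-(1+\eta)B}}m\right),$$
*where $c_\eta>0$ depends only on $J$, $\epsilon_0$ and $\eta$.*

*Proof:* See Appendices A–C. ∎

The constants are uniform in $\lambda$ and in small $\epsilon$. Hence optimizing the variable degrees within $\{2,\dots,J\}$ does not change the answer, and the high-rate regime of [6] is included. Taking $m=2$ shows that the regular ensembles of [4], with $J$ fixed, have a relative gap bounded away from zero for every choice of component code and fraction.

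### A. The critical number of component codes

Let $\delta^*(K,m)$ be the infimum of $\delta$ over the ensembles in Theorem 2(ii), for given $\lambda$ and $\epsilon$. Both corollaries below remain true if the infimum is restricted to binary codes. Define
$$m^*=\frac{\arcsin\sqrt\epsilon}{\pi}\sqrt{K\ln(\epsilon K)}.$$

**Corollary 3.** *Under the assumptions of Theorem 2, as $\mu\to\infty$,*
$$\delta^*(K,m)=\begin{cases}\Theta(1/m),& m\le\sqrt\mu,\\ \mu^{-(1+a^2)/2+o(1)},& m/m^*\to a\in(0,1),\\ \Theta(1/\mu),& m\ge m^*.\end{cases}$$

*Proof:* In the first case $B\le\pi^2/2$. For the other two, substitute $B=\frac12(m/m^*)^2\ln\mu$ and $m^*=\Theta(\sqrt{\mu\ln\mu})$ in Theorem 2. In the second case, then let $\eta\to0$. ∎

Beyond $m^*$, further component codes gain at most a constant factor, while using a fixed fraction fewer costs a power of $\mu$. For scale, $K=1024$ and $\epsilon=1/2$ give $m^*\approx20$, whereas using every redundancy up to $\epsilon K$ takes 512 codes.

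### B. Selecting the component length

**Corollary 4.** *For $\lambda$ and $\epsilon$ as in Theorem 2 and $m\ge2$,*
$$\inf_{K\ge2}\delta^*(K,m)=\Theta\left(\frac{\ln m}{m^2}\right).$$

*Proof:* For the upper bound take $K=\lfloor\pi^2m^2/(2\theta^2\ln m)\rfloor$. Then $B\ge\ln m$ and $\mu\ge m^2/\ln m$.

For the lower bound, if $K<1/\epsilon$ then (1) and $r_i\ge1$ give $\delta>1$. Otherwise apply Theorem 2(ii) with $\eta=1$. If $B\le\frac14\ln m$, then $\delta\ge cm^{-3/2}$. If $B>\frac14\ln m$, then $1/\mu\ge2B/(\pi^2m^2)\ge c\ln m/m^2$. ∎

Longer component codes are therefore not always better. With $m$ codes, the best order is attained when $\mu$ is of order $m^2/\ln m$, and the gap rises to order $1/m$ once $\mu\ge m^2$. This is an asymptotic counterpart of the observation in [4] about strong component codes.

### C. Other decoders and ensembles

The proof of Theorem 2(ii) uses only $f_0\le\Psi$. It therefore covers any peeling rule that never removes a node with more than $r_i$ unknown neighbors. This includes bounded-distance peeling and the probabilistic peeling decoder of [4].

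The converse does not cover symbolwise decoding, where a node may resolve part of its erasures. Under that rule, a direct sum of codes acts as a mixture of them. It also does not cover structured ensembles, such as the spatially coupled codes of [15].

## IV. Component Codes of Different Lengths

We now let the lengths $K_i$ be arbitrary. For binary codes this gains at most a logarithmic factor over Corollary 4.

**Theorem 5.** *Let $\lambda$ have degrees in $\{2,\dots,J\}$ and let $0<\epsilon\le\epsilon_0$. Every ensemble with at most $m$ binary linear component codes, of any lengths, and ML-PD threshold at least $\epsilon$ satisfies $\delta\ge c/m^2$.*

*Proof:* See Appendix D. ∎

The obstruction is that, apart from trivial codes, a binary code wastes a constant fraction of a parity bit per node under ML-PD. Short codes are then too expensive to use. MDS codes have no such loss, and they behave very differently.

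**Theorem 6.** *Let $\lambda(y)=y$ and fix $\epsilon\in(0,1)$. For every $m\ge1$ there is an ensemble with at most $m$ Reed–Solomon component codes, ML-PD threshold at least $\epsilon$, and $\delta\le Ce^{-c\sqrt m}$. The lengths and the field size are at most $e^{C\sqrt m}$. Here $c$ and $C$ depend on $\epsilon$.*

*Proof:* See Appendix E. ∎

## V. Conclusions and Future Work

For unstructured GLDPC ensembles with bounded variable degrees under ML-PD, and $\epsilon$ bounded away from one, a relative gap $\delta$ requires $\Theta(\sqrt{\ln(1/\delta)/\delta})$ component codes of a common length. Binary codes attain this order. For a prescribed length, we found the critical number of codes with its leading constant.

Two questions on unequal lengths remain open. We do not know whether the logarithm of Corollary 4 can be restored in Theorem 5, and we have no converse matching Theorem 6. All our results concern density-evolution thresholds and design rates. The finite-length behavior of these mixtures is left for future work.

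## Appendix A: A Gaussian Approximation

In Appendices A–C, let $n=K-1$ and $W\sim\mathrm{Bin}(n,x)$. Write $x=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and $\sigma^2=nx(1-x)$. Let
$$y(w)=\arcsin\sqrt{\min\{1,w/n\}},$$
and let $G$ be a centered Gaussian variable of variance $1/(4n)$. Other notation is local to each appendix.

Let $\bar\Phi$ be the standard Gaussian tail. The nonuniform Berry–Esseen inequality [16], applied to $W$, states that
$$|\mathbb P(W>nx+\sigma z)-\bar\Phi(z)|\le\frac{C}{\sigma(1+|z|)^3}\quad\text{for all }z\in\mathbb R,\tag{5}$$
with an absolute constant $C$.

**Lemma 7.** *Suppose $\sigma\ge1$. Let $V\ge0$ be independent of $W$, with $\mathbb E(1+V)^4<\infty$, and put $Y=y(W+V)$. Then, for all $t\in\mathbb R$,*
$$|\mathbb P(Y>t)-\mathbb P(\varphi+G>t)|\le\frac{C\,\mathbb E(1+V)^4}{\sigma(1+\sqrt n\,|t-\varphi|)^3}.$$

*Proof:* Conditioning on $V$ replaces $z$ by $z-V/\sigma$ in (5). For $0\le s\le V$ we have $1+|z|\le(1+V)(1+|z-s|)$. With the mean value theorem for $\bar\Phi$, this shows that (5) holds for $W+V$, with constant $C\,\mathbb E(1+V)^4$.

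Put $\zeta=2\sqrt n(t-\varphi)$, so that $\mathbb P(\varphi+G>t)=\bar\Phi(\zeta)$. For $0\le t<\pi/2$, the event $Y>t$ is the event $W+V>nx+\sigma z$, where
$$z=\frac{n(\sin^2t-\sin^2\varphi)}\sigma=\sqrt n\,\frac{\sin(t-\varphi)\sin(t+\varphi)}{\sin\varphi\cos\varphi}.$$
Since $\sin(t+\varphi)\ge\min\{\sin\varphi,\cos\varphi\}$, the numbers $z$ and $\zeta$ have the same sign and $|z|\ge|\zeta|/\pi$. Taylor's formula gives $|z-\zeta|\le\zeta^2/(4\sigma)$. Hence
$$|\bar\Phi(z)-\bar\Phi(\zeta)|\le\zeta^2e^{-\zeta^2/(2\pi^2)}/\sigma,$$
and the claim follows.

For $t<0$ or $t\ge\pi/2$, the left side of the claim equals $\bar\Phi(|\zeta|)\le C(1+|\zeta|)^{-4}$, and $|\zeta|\ge2\sigma$. ∎

## Appendix B: Proof of Theorem 2(i)

### A. Binary component codes

Consider a binary matrix with $K$ columns whose first row is all ones and whose further rows are independent and uniform. For an integer $t\ge1$, let $s(t)$ be the least $s\ge0$ such that the code defined by the first $t+s$ rows satisfies
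$$1-p_w\le2^{(w-t)/2}\quad\text{for all }w.$$
We call this the code of *strength* $t$.

A given set of $w$ columns is dependent in the first $t+s$ rows with probability at most $2^{w-t-s}$. Markov's inequality and a union bound over $w<t$ give $\mathbb P(s(t)>s)\le3\cdot2^{-s}$, so $\mathbb E\,s(t)\le6$. Thus, for any strengths $t_j$ and weights $\nu_j$, some matrix yields nested subcodes of the SPC code with
$$\sum_j\nu_jr_j\le\sum_j\nu_jt_j+6.\tag{6}$$

Let $V$ be a nonnegative integer variable, independent of $W$, with $\mathbb P(V\ge k)=2^{-k/2}$. The function $f^{(t)}$ of a code of strength $t$ satisfies
$$f^{(t)}(x)\le\mathbb P(W+V\ge t-1).\tag{7}$$
Because $p_1=1$, it also satisfies
$$f^{(t)}(x)\le2^{(1-t)/2}\,\mathbb E[W2^{W/2}]\le2^{1-t/2}\,nx\,e^{nx/2}.\tag{8}$$

By (8) and (3), a single code of strength $\lceil4\mu+2\rceil$ satisfies (2), and it has $\delta\le13J$. Since $B\le\pi^2m^2/2$, this proves (i) whenever $m$ or $\mu$ is bounded by a constant. We may therefore assume that both are large. We may also assume $m\le\mu$, since the bound for $m=\lfloor\mu\rfloor$ is already $C/\mu$.

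### B. A quantizer with small bias

For an integer $1\le M\le\mu$, put
$$h=\frac\theta M,\qquad B'=\frac{\pi^2}{2nh^2},\qquad D=1+\frac\mu Me^{-B'}.$$
Considering $B'\ge1$ and $B'<1$ separately gives $nh^2\le CD$. Hence also $\sqrt n\,h\le CD$.

Let $q(y)=jh$ for $(j-\frac12)h<y\le(j+\frac12)h$, $j\in\mathbb Z$. Define
$$Q(w)=n\sin^2q(y(w)),\qquad Z=Q(W+V).$$
We claim that there is a constant $C_1\ge1$ such that, whenever $x\le\epsilon$ and $\sigma\ge1$,
$$\mathbb EZ\le nx+C_1D,\qquad\mathbb EZ^2\le C_1(nx)^2.\tag{9}$$

For $y\ge0$ we have $q(y)\le2y$, which gives $Q(w)\le4w$. As $nx\ge1$, the second inequality follows.

For the first, let $Y=y(W+V)$. Taylor's formula gives
$$\mathbb EZ\le nx+n\sin(2\varphi)\,\mathbb E[q(Y)-\varphi]+n\,\mathbb E(q(Y)-\varphi)^2.\tag{10}$$
Integrating the tails in Lemma 7 gives $\mathbb E(Y-\varphi)^2\le C/n$. The last term of (10) is therefore at most $C+nh^2\le CD$.

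Summing Lemma 7 over the jump points of $q$ gives
$$|\mathbb Eq(Y)-\mathbb Eq(\varphi+G)|\le C(h+n^{-1/2})/\sigma.\tag{11}$$
The function $q(y)-y$ is bounded by $h/2$ and has Fourier series
$$\frac h\pi\sum_{k\ge1}\frac{(-1)^k}{k}\sin\frac{2\pi ky}h.$$
Averaging over $G$ multiplies the $k$-th term by $e^{-k^2B'}$. Hence
$$|\mathbb Eq(\varphi+G)-\varphi|\le h\min\Big\{\tfrac12,\sum_{k\ge1}e^{-k^2B'}\Big\}\le Che^{-B'}.\tag{12}$$
Finally, $n\sin2\varphi=2\sigma\sqrt n\le2n\theta$. Inserting (11) and (12) in (10) proves (9).

We now remove the bias by a shift of size $L=C_1^2D$. For $\tau\in[0,1]$,
$$(Z-L)_+\le(1-\tau)Z+(\tau Z-L)_+\le(1-\tau)Z+\frac{\tau^2Z^2}{4L}.$$
Write $u=nx$ and take $\tau=2C_1D/(u+2C_1D)$. Then $(1-\tau)(u+C_1D)=u-\tau u/2$ and $\tau u\le2C_1D$. By (9),
$$\mathbb E(Z-L)_+\le u-\frac{\tau u}2+\frac{(\tau u)^2}{4C_1D}\le nx.\tag{13}$$

### C. The ensemble and its threshold

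Let $a_j=n\sin^2(jh)$ and $b_j=n\sin^2((j-\frac12)h)$, so that $a_M=n\epsilon$. Let $\theta_1$ be the midpoint of $\arcsin\sqrt{\epsilon_0}$ and $\pi/2$.

On $[\theta,\theta_1]$ we have $\sin2y\ge c\theta$, so consecutive $a_j$ in this range differ by at least $c\mu/M$. Also $L\le C\mu/M$. Hence there is a constant integer $m_0$ such that, for all large $M$,
$$(M+m_0+1)h\le\theta_1,\qquad a_{M+m_0}\ge n\epsilon+L.$$
Take $M=m-m_0$. Since $m\le\mu\le\theta^2K$, we have $B'\ge B-\pi^2m_0$. Thus
$$\frac D\mu\le C\left(\frac1\mu+\frac{e^{-B}}m\right).\tag{14}$$

Let $S\in[0,n\epsilon]$ have distribution function $s\mapsto\Psi(s/n)$, and put $t_0=\lceil5\log_2\mu\rceil$. For $j=1,\dots,m$, use the code of strength $t_j$ with weight $\nu_j$, where
$$t_j=\max\{\lfloor b_j\rfloor+2,\;t_0\},\qquad\nu_j=\mathbb P(a_{j-1}<L+S\le a_j).$$
The weights sum to one, and codes of weight zero are dropped.

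We verify (2) for $x\le\epsilon$. If $\sigma<1$, then $nx\le1/(1-\epsilon_0)$. In this case (8) gives $f(x)\le C\mu^{-3/2}x/\epsilon\le\Psi(x)$.

If $\sigma\ge1$, then (7) gives
$$f(x)\le\mathbb E\sum_j\nu_j\mathbb 1[W+V>b_j].$$
Given $W+V=w$, let $j\le m$ be the largest positive index with $w>b_j$, or $j=0$ if there is none. The sum then equals $\Psi((a_j-L)_+/n)$. Moreover $jh\le q(y(w))\le\pi/2+h/2\le\pi-jh$, so $a_j\le Q(w)$. Concavity of $\Psi$ and (13) yield
$$f(x)\le\mathbb E\,\Psi\big((Z-L)_+/n\big)\le\Psi(x).$$

### D. The design rate

Let $\beta(v)=b_j$ on the cell $(a_{j-1},a_j]$, so that $\sum_j\nu_jb_j=\mathbb E\beta(L+S)$. The definitions give
$$a_1\le nh^2,\qquad a_j\le4b_j,\qquad\Big|b_j-\frac{a_{j-1}+a_j}2\Big|\le\frac{nh^2}4,$$
and, for $j\ge2$,
$$a_j\le4a_{j-1},\qquad(a_j-a_{j-1})^2\le16nh^2a_{j-1}.$$
It follows that $\beta(v)\le4v+nh^2$. Treating the full cells and the last partial cell separately, we also get
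$$\Big|\int_0^v(\beta(s)-s)\,ds\Big|\le Cnh^2v,\qquad0\le v\le a_m.\tag{15}$$

The density of $S$ is nonincreasing, so its law is a mixture of uniform laws on intervals $[0,s]$ with $s\le n\epsilon$. Under each of them, $\mathbb E[\beta(L+S)-S]\le CD$. For $s\ge L$ this follows from (15), and for $s<L$ it follows from $\beta(v)\le4v+nh^2$. Hence
$$\sum_j\nu_jb_j\le\mathbb ES+CD=n\epsilon/\bar J+CD.$$

If $\beta(L+S)<t_0$, then $S<4t_0$. By (3), imposing $t_j\ge t_0$ therefore adds at most
$$t_0\big(4t_0/(n\epsilon)\big)^{1/(J-1)}\le C$$
to the mean strength. With (6), we obtain $\sum_j\nu_jr_j\le n\epsilon/\bar J+CD$. By (1), $\delta\le CD/\mu$, and (14) completes the proof. ∎

## Appendix C: Proof of Theorem 2(ii)

Constants in this appendix may also depend on $\eta$.

### A. The bound $\delta\ge c/\mu$

The function $g=1-f_0$ is nonincreasing and is a nonnegative combination of the probabilities $\mathbb P(W=w)$. By Lemma 1, $g-(1-\Psi)$ is nonnegative and has integral at most $\epsilon\delta$.

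Let $\tau=\mu^{-1/2}$, and define $x_0<x_1<x_2<\epsilon<x_3$ by
$$\ln\frac{x_k}{1-x_k}=\ln\frac\epsilon{1-\epsilon}+\Big(k-\frac52\Big)\tau.$$
All distances among these five points lie between $c\epsilon\tau$ and $C\epsilon\tau$. The Cauchy–Schwarz inequality gives
$$g(x_2)^2\le\left(\frac{(1-x_2)^2}{(1-x_1)(1-x_3)}\right)^ng(x_1)g(x_3)\le Cg(x_1)g(x_3).$$
The last step holds because the logarithm of the ratio is a second difference of $u\mapsto\ln(1+e^u)$, and so is at most $C\epsilon\tau^2=C/K$.

By (3), $g(x_2)\ge1-\Psi(x_2)\ge c\tau$. Integrating $g-(1-\Psi)$ over $[\epsilon,x_3]$ and over $[x_0,x_1]$ gives
$$g(x_3)\le C\delta/\tau,\qquad g(x_1)\le C\tau+C\delta/\tau.$$
Thus $c\tau^2\le\delta+\delta^2/\tau^2$, and so $\delta\ge c/\mu$.

It remains to prove
$$\delta+\frac1\mu\ge\frac cm\,e^{-(1+\eta)B}.\tag{16}$$
This is trivial for bounded $\mu$. For bounded $m$ it follows from the case of a larger constant $m$, for which $B$ is bounded. We therefore assume that $\mu$ and $m$ are both large.

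### B. Reduction to a Gaussian convolution

Choose $\alpha\in(0,1/3)$ and $a>1/2$ such that $(2a/(1-3\alpha))^2\le1+\eta/4$. Fix a smooth function $0\le\chi\le1$ that is supported in $[\alpha/4,1-\alpha/4]$ and equals one on $[\alpha/2,1-\alpha/2]$.

Substitute $x=\sin^2(\theta s)$ and define
$$y_i=\frac{y(r_i-1)}\theta,\qquad F(s)=\sum_i\nu_i\mathbb 1[s>y_i],\qquad\psi(s)=\Psi(x),\qquad\tilde f(s)=f_0(x).$$
Then $\tilde f(s)=\mathbb EF(y(W)/\theta)$. Let $\gamma$ be the density of $G'=G/\theta$. Its variance is $v=1/(4n\theta^2)\le1/\mu$.

On the support of $\chi$, the ratio $x/\epsilon\ge s^2$ is bounded away from zero. Using also $\lambda'(y)\ge\lambda(y)$, we have there, uniformly in $\lambda$ and $\epsilon$,
$$c\le\psi'\le C,\qquad|\psi''|\le C,\qquad dx/ds\ge c\epsilon,\qquad\sigma^2\ge c\mu\ge1.$$
We need four estimates in $L^1(\mathbb R)$:

1. $\|\chi(\tilde f-\psi)\|_1\le C\delta$, by (4).
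2. $\|\chi(\gamma*F-\tilde f)\|_1\le C/\mu$, by integrating Lemma 7 with $V=0$ over $s$ for each $y_i$.
3. $\|\gamma*(\chi\psi)-\chi\psi\|_1\le\frac v2\|(\chi\psi)''\|_1\le C/\mu$.
4. $\|\gamma*(\chi F)-\chi(\gamma*F)\|_1\le C/\mu$.

For the fourth, write the difference at $s$ as
$$\mathbb E\big[(\chi(s+G')-\chi(s))(F(s+G')-F(s))\big]+F(s)\,\mathbb E[\chi(s+G')-\chi(s)].$$
Since $\int|F(s+t)-F(s)|\,ds=|t|$, its norm is at most $v\|\chi'\|_\infty+\frac v2\|\chi''\|_1$.

With $\Delta=\chi(F-\psi)$, the four estimates give
$$\|\gamma*\Delta\|_1\le C(\delta+1/\mu).\tag{17}$$

### C. A bandlimited test function

Write $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. There is a real even Schwartz function $u$, with $\hat u$ supported in $[-\pi,\pi]$, such that $\int t^2u^2<a^2\int u^2$. Indeed, by Plancherel's identity,
$$\int t^2u^2\Big/\int u^2=\int|\hat u'|^2\Big/\int|\hat u|^2.$$
The right side equals $1/4$ for $\hat u=\cos(\xi/2)$ on $[-\pi,\pi]$. This function and its derivative can be approximated in $L^2$ using smooth even functions supported in that interval.

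Put $T(t)=(a^2-t^2)u(t)^2$. Then $\int T>0$ and $T(t)\le0$ for $|t|\ge a$. The transform $\hat T$ is smooth and supported in $[-2\pi,2\pi]$.

Let $h=(1-3\alpha)/(2am)$ and $T_h(t)=T(t/h)$. The points $s\in[\alpha,1-\alpha]$ at distance at least $ah$ from every $y_i$ form a set of measure at least $\alpha$. For such $s$, integration by parts gives
$$(T_h'*\Delta)(s)=\sum_i\nu_i\chi(y_i)T_h(s-y_i)-\big(T_h*(\chi\psi')\big)(s)+\big(T_h*(\chi'(F-\psi))\big)(s).$$
The sum is nonpositive. The first convolution equals $h\psi'(s)\int T+O(h^2)$, because $\chi\psi'$ is Lipschitz. The second is $O(h^2)$, because $s$ is at distance at least $\alpha/2$ from the support of $\chi'$. For large $m$ the total is at most $-ch$. Therefore
$$\|T_h'*\Delta\|_1\ge c/m.\tag{18}$$

Since $T_h'$ is bandlimited, we can write $T_h'=k*\gamma$. Here $\hat k(\xi)=\kappa(h\xi)$, where
$$\kappa(\omega)=i\omega\hat T(\omega)\,e^{B''\omega^2/(4\pi^2)},\qquad B''=\frac{2\pi^2v}{h^2}=B\,\frac Kn\Big(\frac{2a}{1-3\alpha}\Big)^2.$$
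For large $K$ we have $B''\le(1+\eta/2)B$. The $L^1$ norm of $k$ equals that of the inverse transform of $\kappa$. As $\kappa$ is supported in $[-2\pi,2\pi]$,
$$\|k\|_1\le C(\|\kappa\|_1+\|\kappa''\|_1)\le C(1+B'')^2e^{B''}\le Ce^{(1+\eta)B}.$$
Combining $\|T_h'*\Delta\|_1\le\|k\|_1\|\gamma*\Delta\|_1$ with (17) and (18) proves (16). ∎

## Appendix D: Proof of Theorem 5

We may assume that $\delta$ is smaller than a suitable constant. Recall that $\Gamma\le\epsilon\delta$, and write $f_{0,i}(x)=\mathbb P(W_i\ge r_i)$. We divide the component codes into three classes.

*Class $\mathcal A$: $2\le r_i\le K_i-2$.* Choose $r_i-2$ columns of a full-rank parity-check matrix, and four further columns. If all six pairs among these four completed the first set to a basis, the two-dimensional quotient would contain four distinct nonzero vectors. This is impossible over $\mathbb F_2$. Averaging over all choices gives $p_{i,r_i}\le5/6$. Hence $\int(f_i-f_{0,i})\ge1/(6K_i)$, and Lemma 1 yields
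$$\sum_{i\in\mathcal A}\nu_i/K_i\le6\Gamma.\tag{19}$$

*Class $\mathcal R$: $r_i\ge K_i-1$.* Here $1-f_{0,i}(x)\ge1-x$. Integrating over $[\epsilon,1]$ shows that this class has total weight at most $2\Gamma/(1-\epsilon)^2$.

*Class $\mathcal S$: the remaining codes, which have $r_i=1$.* The function
$$g_{\mathcal S}(x)=\sum_{i\in\mathcal S}\nu_i(1-x)^{K_i-1}$$
is convex and nonincreasing. Let $x'=1-(1-\epsilon)^2$. Integration over $[\epsilon,x']$ gives $g_{\mathcal S}(x')\le C\delta$.

Write $1-\epsilon/4=(1-x')^s$, so that $(1-\epsilon_0)/8\le s<1$. By Hölder's inequality, $g_{\mathcal S}(\epsilon/4)\le g_{\mathcal S}(x')^s$, which is at most $1/(8J)$ for small $\delta$. Convexity then gives
$$|g_{\mathcal S}'(x)|\le\frac1{2J\epsilon},\qquad x\ge\epsilon/2.\tag{20}$$

Let $d(x)$ be the distance from $x$ to the set formed by the points $r_i/K_i$ and the complement of $(\epsilon/2,\epsilon)$. Then $d$ is 1-Lipschitz, $d\le\epsilon$, and
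$$\int d\ge\frac{\epsilon^2}{16(m+1)}.$$
Integration by parts gives $\int d\cdot(\Psi'-f_0')\le\Gamma$.

For $i\in\mathcal A$, the derivative $f_{0,i}'$ is the $\mathrm{Beta}(r_i,K_i-r_i)$ density. It has mean $r_i/K_i$ and variance at most $r_i/K_i^2$, so $\int d\cdot f_{0,i}'\le\sqrt{r_i}/K_i$. By the Cauchy–Schwarz inequality, (19), and $\sum_i\nu_ir_i/K_i\le2\epsilon$, class $\mathcal A$ contributes at most $\sqrt{12\epsilon\Gamma}$ to $\int d\cdot f_0'$. Class $\mathcal R$ contributes at most $C\Gamma$.

Using (3) and (20) for the remaining terms, we obtain
$$\frac1{2J\epsilon}\cdot\frac{\epsilon^2}{16(m+1)}\le C\Gamma+\sqrt{12\epsilon\Gamma}\le C\epsilon\sqrt\delta.$$
Thus $\delta\ge c/m^2$. ∎

## Appendix E: Proof of Theorem 6

Constants in this appendix depend on $\epsilon$. A Reed–Solomon code of length $n+1$ and redundancy $r\in\{1,\dots,n\}$ has the function
$$P_{n,r}(x)=\mathbb P(\mathrm{Bin}(n,x)\ge r).$$
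By Lemma 1, we need a convex combination of few such functions that lies just below $\Psi(x)=\min\{1,x/\epsilon\}$. A single repetition code handles bounded $m$.

Let $A$ be a large integer, and put $\Lambda=A^2$ and $\omega=e^{-A^2/8}$. For $0\le\ell\le\Lambda$, let
$$n_\ell=4^\ell\left\lceil\frac{10^4A^2}{\epsilon^2(1-\epsilon)^2}\right\rceil,\qquad\rho_\ell=\frac A{\sqrt{n_\ell}},\qquad u_\ell(x)=\mathbb E\min\{X_\ell,\epsilon-\rho_\ell\}.$$
Here $X_\ell$ is the mean of the first $n_\ell$ terms of an i.i.d. Bernoulli$(x)$ sequence. Then
$$\min\{x,\epsilon\}-2\rho_\ell\le u_\ell(x)\le x.\tag{21}$$
If $a$ is nondecreasing on the grid $\{0,1/n_\ell,\dots,1\}$ and $a(0)=0$, then $\mathbb Ea(X_\ell)$ is a nonnegative combination of the $P_{n_\ell,r}$. Its coefficients are the increments of $a$. In particular, $u_0$ is such a combination with $O(A^2)$ terms.

### A. One refinement step

Fix $\ell\ge1$, and write $n=n_\ell$, $\rho=\rho_\ell$ and $b=\epsilon-2\rho$. Given $X_\ell=t$, the variable $X_{\ell-1}$ is the mean of $n/4$ draws without replacement. Its conditional law does not depend on $x$, has mean $t$, and is stochastically increasing in $t$. By Hoeffding's inequality [17], it deviates from $t$ by $\rho/2$ or more in a given direction with probability at most $e^{-2(n/4)(\rho/2)^2}=\omega$.

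We have $u_\ell-u_{\ell-1}=\mathbb Ea(X_\ell)$, where
$$a(t)=\min\{t,b+\rho\}-\mathbb E[\min\{X_{\ell-1},b\}\mid X_\ell=t].$$
This function has two properties:

- For $t<b+\rho$, it equals $\mathbb E[(X_{\ell-1}-b)_+\mid X_\ell=t]$. This is nonnegative and nondecreasing, and is at most $\omega$ for $t\le b-\rho$.
- For $t\ge b+\rho/2$, it exceeds $\min\{t-b,\rho\}$ by an amount in $[0,\omega]$.

The two ranges share a grid point, since $n\rho\ge2$.

Set $\tilde a(t)=0$ for $t\le b-\rho$, and $\tilde a(t)=\min\{a(t),\rho\}$ otherwise. Then $\tilde a$ is nondecreasing and $|a-\tilde a|\le\omega$. Hence $u_\ell-u_{\ell-1}$ is within $\omega$ of a function
$$v_\ell=\sum_rc_rP_{n,r},\qquad c_r\ge0,\qquad\sum_rc_r=\rho,$$
in which only indices with $\epsilon-3\rho\le r/n\le\epsilon$ occur.

### B. Reducing the number of terms

For complex $z$ with $|z-\epsilon|\le8\rho$,
$$|P_{n,r}(z)|\le(|z|+|1-z|)^n\le(1+C\rho^2)^n\le e^{CA^2}.$$
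By Cauchy's estimates, there is a degree $d=O(A^2)$ such that every $P_{n,r}$ is within $\omega$ of its degree-$d$ Taylor polynomial at $\epsilon$ on the interval $|x-\epsilon|\le4\rho$.

By Carathéodory's theorem, some nonnegative combination $v_\ell'$ of at most $d+2$ of the same functions has total weight $\rho$ and the same Taylor polynomial as $v_\ell$. Outside the interval, Hoeffding's inequality shows that these functions are either all at most $\omega$ or all at least $1-\omega$. Thus $|v_\ell-v_\ell'|\le2\omega$ on $[0,1]$.

### C. The ensemble

Let $U=u_0+\sum_{\ell=1}^\Lambda v_\ell'$ and $\omega'=3\Lambda\omega$. Then $U$ has $O(A^4)$ terms, its total weight is $U(1)=\epsilon-\rho_\Lambda$, and $|U-u_\Lambda|\le\omega'$. We claim that
$$U(x)\le(1+2\omega'/\epsilon)\,x,\qquad0\le x\le\epsilon.\tag{22}$$
For $x\ge\epsilon/2$ this follows from (21). For $x<\epsilon/2$ we have $u_0(x)\le x$, and Hoeffding's inequality shows that each term of each $v_\ell'$ satisfies
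$$P_{n,r}(x)\le\frac{nx}r\,\mathbb P(\mathrm{Bin}(n-1,x)\ge r-1)\le\frac{2\omega x}\epsilon.$$
These terms have total weight less than one, which proves (22).

Choose $n'=O(A^2)$ such that $P_{n',n'}(x)=x^{n'}\le\omega'x$ on $[0,\epsilon]$, and define
$$f=\frac{U+(\rho_\Lambda+3\omega')P_{n',n'}}{\epsilon+3\omega'}.$$
This is a convex combination of $O(A^4)$ Reed–Solomon functions. By (22), $f\le\Psi$. By (21), $f\ge\Psi-C(\omega'+\rho_\Lambda)$.

Since $f=f_0$ for MDS codes, Lemma 1 gives $\delta\le Ce^{-cA^2}$. All lengths are $e^{O(A^2)}$, so a field of that order of size suffices. Taking $A=\lfloor cm^{1/4}\rfloor$ with $c$ small enough completes the proof. ∎
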